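# Sampling Non-smooth Composite Potentials with Polylogarithmically Many Matrix-Vector Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many posterior distributions have a potential $f(x)+g(Bx)$, where $f$ is quadratic, $g$ is not differentiable, and the operators are available only through matrix-vector products. Proximal samplers for them solve an optimization subproblem in every iteration. We prove that a whole sample can be exponentially cheaper than one such subproblem. Suppose $g$ is a sum of Euclidean norms of small blocks, or of convex Lipschitz scalar functions. For every operator $B$, the posterior can then be sampled from a cold start with a number of products that is at most linear in a condition number and polylogarithmic in the dimension and the accuracy. In the same model, solving one proximity subproblem in dimension $d$ to constant accuracy requires $\Omega(\sqrt{d/\log d})$ products. The main tool is a theorem on least squares problems with independent heavy-tailed weights: the dual problem has a block-diagonal preconditioner with blocks of logarithmic size, and it can be found with polylogarithmically many products.

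## 1. Introduction

Bayesian methods quantify the uncertainty in an inverse problem through samples of a posterior distribution $\pi\propto e^{-U}$. With Gaussian noise and a sparsity prior such as total variation (TV), the potential has the form $U(x)=f(x)+g(Bx)$, with $f$ quadratic and $g$ non-smooth. In large problems the operators are programs rather than stored matrices, and the cost of an algorithm is the number of times it applies them.

Proximal Langevin algorithms [1, 2] evaluate a proximity operator in each iteration, which requires an inner solver. Cai, Li and Zhang [3] replaced the inner solve by $K$ steps of the primal-dual fixed point (PDFP) method [4], and observed that very small $K$ works well. Their error bound needs $BB^T$ to be invertible, and it vanishes only as $K\to\infty$ and the step size tends to zero. Their work raises two questions. How many applications of the operators does an accurate sample need? How does this compare with the cost of the subproblem?

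The bounds we know of for general $B$ are polynomial in the dimension or assume a stronger oracle. Sun [5] obtains high accuracy from a warm start with polynomially many products. Liu and Chewi [6] obtain dimension dependence $\widetilde O(\sqrt d)$, given a sampling oracle for the whole non-smooth term. Proximal MALA has optimal step size $d^{-2/3}$ already for Laplace products [7], and the primal-dual Langevin diffusion has a persistent bias [8]. Mixing bounds for data augmentation [9, 10] count iterations, each containing an exact Gaussian draw. In practice such draws are accelerated by preconditioning [11].

For smooth well-conditioned potentials, $d^{o(1)}$ gradient queries suffice [12] and $\exp(\Omega(\log^{1/3}d))$ are necessary [13], whereas Gaussians need only $O(\log d)$ [14]. We show that non-smooth composite posteriors behave like Gaussians in this respect.

- For every $B$, a sample with total variation error $\varepsilon$ costs $\kappa$ times a polylogarithmic number of products, where $\kappa$ is the condition number in (2.3) (Theorem 5.4 and Corollary 5.5). No sparsity, incoherence or rank condition is imposed on $B$.
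- With $\kappa=O(1)$, every randomized algorithm for one proximity subproblem needs $\Omega(\sqrt{d/\log d})$ products (Theorem 6.1).

By [13], the first statement cannot hold for a general smooth $f$ given by a gradient oracle.

Our Markov chain combines two known constructions, the proximal sampler [15, 16] and the scale mixture of the Bayesian lasso [17]. Each step is a least squares problem whose random weights have infinite mean, so its condition number can be polynomially large. The proof has two ingredients. The first, which is the main new one, shows that the nearly dependent rows of this problem form small clusters. A PDFP-type iteration with a block-diagonal dual step then converges at a constant rate. The second combines the same cluster estimate with a transport argument to show that the chain contracts relative entropy.

Section 2 describes the problem and the standard constructions, and Section 3 collects known facts. Section 4 presents the algorithm and Section 5 its analysis. Section 6 gives examples and the lower bound, and Section 7 concludes. The longer proofs are in Appendix A.

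## 2. The standard algorithms for composite potentials

We sample $\pi\propto e^{-U}$ on $\mathbb R^d$, where

$$U(x)=f(x)+g(Bx),\qquad f(x)=\tfrac12\|Ax\|^2-\langle a,x\rangle,\qquad g(Bx)=\sum_{i=1}^q\|B_ix-c_i\|. \tag{2.1}$$

Here $B$ stacks the blocks $B_i\in\mathbb R^{b\times d}$, and $b$ is fixed. The $\ell_1$ norm has $b=1$, and isotropic TV of an image has $b=2$. Put $Z_i=B_i^TB_i$. We are given positive numbers $m,M,\Lambda$ with

$$mI\preceq A^TA\preceq MI,\qquad \sum_i Z_i^{1/2}\preceq\Lambda I, \tag{2.2}$$

and we set

$$\kappa=\frac{M+\Lambda^2}{m},\qquad \kappa_g=1+\frac{\Lambda(\sqrt M+\Lambda)}{m}\le3\kappa. \tag{2.3}$$

The number $\Lambda$ is the strength of the penalty per direction. For $w\|x\|_1$ it equals $w$, while the Lipschitz constant is $w\sqrt d$. In general $g\circ B$ is Lipschitz with constant at most $\sum_i\|B_i\|\le d\Lambda$.

A *product* is one application of $A$, $A^T$, $B$ or $B^T$ to a vector. Algorithms have no other access to these matrices. We use exact real arithmetic and exact scalar random variates.

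Proximal Langevin algorithms solve the subproblem

$$\operatorname{prox}_{\rho U}(y)=\arg\min_x\Big(U(x)+\frac{\|x-y\|^2}{2\rho}\Big). \tag{2.4}$$

The proximal sampler instead draws $y\sim\mathcal N(\theta,\rho I)$ from the current state $\theta$, and then samples the density whose potential is the objective in (2.4).

The scale mixture introduces one weight per block, with the inverse Gaussian density

$$p(\omega\mid z)=(2\pi)^{-1/2}\omega^{-3/2}\exp\Big(\|z\|-\frac1{2\omega}-\frac{\omega\|z\|^2}{2}\Big),\qquad z=B_i\theta-c_i. \tag{2.5}$$

This is the law of the time at which Brownian motion with drift $\|z\|$ first reaches level one. Consequently, for every $z$,

$$\mathbb P(\omega>t)\le t^{-1/2},\qquad \mathbb E[\omega\|z\|]\le1,\qquad \mathbb Ee^{-t\omega}=e^{\|z\|-\sqrt{\|z\|^2+2t}}. \tag{2.6}$$

Let $\theta\sim\pi$, and draw $y,\omega_1,\dots,\omega_q$ independently given $\theta$. The conditional law of $\theta$ given $(y,\omega)$ is $\mathcal N(Q^{-1}w,Q^{-1})$, where

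$$Q=A^TA+\rho^{-1}I+\sum_i\omega_iZ_i,\qquad w=a+\rho^{-1}y+\sum_i\omega_iB_i^Tc_i. \tag{2.7}$$

We call the two-block Gibbs sampler $\theta\to(y,\omega)\to\theta'$ the *exact chain*. It leaves $\pi$ invariant for every $\rho>0$.

## 3. Definitions and propositions

The letter $C$ denotes constants that depend only on $b$. Matrix norms are operator norms. For $X\succeq0$ define

$$\Pi(X)=X(I+X)^{-1},\qquad \phi(X)=X(I+X^{1/2})^{-1},$$

and let $P_X$ be the orthogonal projection onto the range of $X$. The map $\Pi$ is operator monotone, and

$$\Pi(X)\preceq P_X,\qquad \Pi(X)\preceq2\phi(X),\qquad \phi(X)\preceq X^{1/2}. \tag{3.1}$$

We use three known results.

**Lemma 3.1** (matrix Chernoff bound [18]). *If $Y_j$ are independent positive semidefinite $n\times n$ matrices with $\|Y_j\|\le s$, then*
$$\mathbb P\Big(\Big\|\sum Y_j\Big\|>2\Big\|\sum\mathbb EY_j\Big\|+st\Big)\le ne^{-t}.$$

**Lemma 3.2.** *If $\pi$ is $m$-strongly log-concave, then*
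$$\tfrac m2W_2^2(\nu,\pi)\le\mathrm{KL}(\nu\|\pi)\le\tfrac1{2m}\mathbb E_\nu\|\nabla\log(d\nu/d\pi)\|^2.$$
*Convolving both measures with $\mathcal N(0,\rho I)$ divides their relative entropy by at least $1+m\rho$.*

The two inequalities are those of Talagrand and of Bakry and Émery. The last statement is the forward step in the proof of [16, Theorem 3].

**Lemma 3.3** ([19]). *The Brenier map between two positive, locally Hölder probability densities on $\mathbb R^d$ is a $C^1$ diffeomorphism.*

## 4. The primal-dual fixed point based sampling algorithm

### 4.1. A primal-dual iteration for heavy-tailed weights

In this subsection $L\ge C\log(2dq)$ is an integer, with $C$ large, and $\gamma_1>0$ is a small constant depending only on $b$. We assume

$$\sum_iZ_i^{1/2}\preceq\lambda I,\quad\lambda\le\gamma_1L^{-7},\qquad \omega_i\ge0\text{ independent},\quad\mathbb P(\omega_i>t)\le t^{-1/2}. \tag{4.1}$$

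The smallness of $\lambda$ will later come from the choice of $\rho$. Our aim is to invert $I+X$, where $X=\sum_i\omega_iZ_i$.

Let $\ell_i$ be the least integer $\ell\ge0$ with $4^\ell\ge\omega_i$, and let $V$ stack the blocks $2^{\ell_i}B_i$. Since $\sum Z_i\preceq\lambda^2I\preceq I$,

$$I+X\preceq I+V^TV\preceq4(I+X). \tag{4.2}$$

The dual matrix is $H=I+VV^T$, and $(I+V^TV)^{-1}=I-V^TH^{-1}V$.

An *atom* is a pair $(i,\ell)$ with $0\le\ell\le2L$. It is *present* if $\ell_i=\ell$. By (4.1), $\mathbb P(\ell_i\ge\ell)\le\mu_\ell:=\min(1,2^{1-\ell})$. For sets $S,T$ of atoms, each having distinct indices $i$, put

$$X_S=\sum_{(i,\ell)\in S}4^\ell Z_i,\qquad \Pi_S=\Pi(X_S),\qquad\mu_S=\prod_{(i,\ell)\in S}\mu_\ell,\qquad r(S,T)=\|\Pi_S^{1/2}\Pi_T^{1/2}\|.$$

The correlation $r(S,T)$ does not decrease when either set grows. A set is present if all its atoms are, which has probability at most $\mu_S$. We identify a present set with its indices.

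For present $S$, polar decomposition gives $H_{SS}^{-1/2}V_S=O_S\Pi_S^{1/2}$ with $O_S$ a partial isometry. Hence, for disjoint present sets,

$$H_{SS}^{-1/2}H_{ST}H_{TT}^{-1/2}=O_S\Pi_S^{1/2}\Pi_T^{1/2}O_T^T, \tag{4.3}$$

and this matrix has norm $r(S,T)$.

Set $\vartheta=1/(256L^2)$. A set is *linked* if it is a single atom, or the union of two linked sets $S,T$ with disjoint indices and $r(S,T)\ge\vartheta$. This imitates the internally spanned sets of bootstrap percolation [20]. Let $\mathcal L$ be the collection of linked sets of size at most $L$.

Merging creates new directions: two heavy, nearly parallel rows also constrain their normalized difference. The next lemma controls this effect. We use $\phi$ because the weights have, up to a logarithm, a moment of order one half and no more.

**Lemma 4.1.** *Let $Y,Y'\succeq0$ satisfy $\|Y+Y'\|\le4^J$ for an integer $J\ge0$. Put $\alpha=\min\{\operatorname{tr}(P_Y\phi(Y')),\operatorname{tr}(P_{Y'}\phi(Y))\}$. Then*
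$$\phi(Y+Y')\preceq8(J+1)(6+\alpha)\big(\phi(Y)+\phi(Y')\big).$$

*Proof.* See Appendix A.1. ∎

**Lemma 4.2.** *Under (4.1),*
$$\sigma:=\Big\|\sum_{S\in\mathcal L}\mu_S\Pi_S\Big\|\le CL\lambda,\qquad\sum_{S\text{ linked},\ L<|S|\le2L}\mu_S\le e^{-L}.$$

*Proof.* Let $\lambda_k$ be the norm of $\sum\mu_S\phi(X_S)$, summed over linked sets of size $k$. By (3.1), $\lambda_1\le\lambda\sum_\ell\mu_\ell2^\ell\le2(2L+1)\lambda$.

Suppose $S,T$ have disjoint indices and $r(S,T)\ge\vartheta$. Apply Lemma 4.1 to $X_S,X_T$ with $J=2L$. By (3.1), $\vartheta^2\le\operatorname{tr}(\Pi_S\Pi_T)\le2\alpha$, so $6+\alpha\le13\alpha/\vartheta^2$. Thus

$$\phi(X_{S\cup T})\preceq CL\vartheta^{-2}\Big[\operatorname{tr}\big(P_{X_S}\phi(X_T)\big)\phi(X_S)+\operatorname{tr}\big(P_{X_T}\phi(X_S)\big)\phi(X_T)\Big].$$

Multiply by $\mu_{S\cup T}=\mu_S\mu_T$ and sum, extending the right side to all pairs of linked sets of total size $k$. As $X_S$ has rank at most $b|S|$,

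$$\lambda_k\le CL^6\sum_{j=1}^{k-1}\lambda_j\lambda_{k-j},\qquad 2\le k\le2L.$$

This is the Catalan recursion. For small $\gamma_1$ it gives $\lambda_k\le\lambda_1(4CL^6\lambda_1)^{k-1}\le\lambda_1e^{-2(k-1)}$. The first claim follows from (3.1).

A linked set with at least two atoms has $\operatorname{tr}\phi(X_S)\ge\|\Pi_S\|/2\ge\vartheta^2/2$. The second sum is therefore at most $2d\vartheta^{-2}\sum_{L<k\le2L}\lambda_k\le e^{-L}$. ∎

**Theorem 4.3.** *Assume (4.1). With probability at least $1-4e^{-L}$ the following hold.*

*(a) All $\ell_i\le2L$, and every present linked set has size at most $L$.*

*(b) Every partition of $\{1,\dots,q\}$ into present linked sets satisfies $\|\sum_S\Pi_S\|\le3L$.*

*(c) If distinct sets of such a partition have $r(S,T)\le4\vartheta$, then the corresponding block-diagonal part $D$ of $H$ satisfies $\frac12D\preceq H\preceq\frac32D$.*

*Moreover, $\mathbb E\,\Pi(X)\preceq\frac18I$.*

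*Proof.* See Appendix A.2. ∎

The entries of $H$ are not available, so we find the partition from a sketch.

> **Algorithm 1 (dual preconditioner).**
>
> 1. Draw a $d\times k$ matrix $\Xi$ with independent $\mathcal N(0,1/k)$ entries, $k=\lceil CL^6\rceil$, and compute $V\Xi$. This gives access to the entries of $\widetilde H=I+V\Xi\Xi^TV^T$. Write $\widetilde r(S,T)=\|\widetilde H_{SS}^{-1/2}\widetilde H_{ST}\widetilde H_{TT}^{-1/2}\|$.
> 2. Start from the partition into singletons. In each round, find all pairs with $\widetilde r(S,T)\ge2\vartheta$ by the hashing procedure of Appendix A.3, and merge them.
> 3. When a round has no merge, return the block-diagonal part $\widetilde D$ of $\widetilde H$. Report failure if a set exceeds size $L$ or more than $L$ rounds are needed.

Given $u\in\mathbb R^d$, we then run $K=20L$ steps of

$$v_0=0,\qquad x_k=u-V^Tv_k,\qquad v_{k+1}=v_k+\tfrac12\widetilde D^{-1}(Vx_k-v_k), \tag{4.4}$$

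and put $\mathcal Mu=x_K$. This is a primal-dual fixed point iteration for minimizing $\frac12\|x-u\|^2+\frac12\|Vx\|^2$, with a block-diagonal dual step in place of the scalar step of [3, 4].

**Theorem 4.4.** *Assume (4.1). Algorithm 1 and each application of $\mathcal M$ cost at most $L^C$ products and $(d+q)L^C$ arithmetic operations. With probability at least $1-6e^{-L}$, the algorithm succeeds and $\mathcal M$ is a symmetric matrix with*
$$\tfrac14(I+X)^{-1}\preceq\mathcal M\preceq2(I+X)^{-1}.$$

*Proof.* See Appendix A.3. ∎

### 4.2. The K-step sampling algorithm

We return to (2.1) and (2.2). Fix any $x_0\in\mathbb R^d$ and $\varepsilon\in(0,\frac12)$, and put $R=\|\nabla f(x_0)\|/\sqrt m$. With $\gamma_2\le\gamma_1$ the constant of Lemma 5.2 below, set

$$L=\Big\lceil C\log\frac{2dq\kappa(1+R)}{\varepsilon}\Big\rceil,\qquad\bar\Lambda=\frac{\Lambda L^7}{\gamma_2},\qquad\frac1\rho=\bar\Lambda(\sqrt M+\bar\Lambda). \tag{4.5}$$

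Write $m'=m+\rho^{-1}$ and $M'=M+\rho^{-1}$. Since $M'\le(\sqrt M+\bar\Lambda)^2$,

$$\frac{\Lambda}{\sqrt{m'}}\le\frac{\Lambda\sqrt{M'}}{m'}\le\gamma_2L^{-7},\qquad\frac{m'}m\le CL^{14}\kappa_g,\qquad\frac{M'}m\le CL^{14}\kappa. \tag{4.6}$$

> **Algorithm 2 (sampler).** Draw $\theta_0\sim\mathcal N(x_0,M^{-1}I)$ and put $N=\lceil2Lm'/m\rceil$. For $n=0,\dots,N-1$:
>
> 1. Draw $y\sim\mathcal N(\theta_n,\rho I)$ and $\omega_i\sim p(\cdot\mid B_i\theta_n-c_i)$ independently. Define $Q,w$ by (2.7).
> 2. Run Algorithm 1 for the blocks $B_i/\sqrt{m'}$ to obtain $\mathcal M$. On failure set $\theta_{n+1}=\theta_n$ and skip steps 3 and 4.
> 3. With independent standard Gaussian vectors $\xi,\xi',\xi_i$, form $\zeta=A^T\xi+\rho^{-1/2}\xi'+\sum_i\sqrt{\omega_i}B_i^T\xi_i$.
> 4. Apply $\lceil CL\sqrt{M'/m'}\rceil$ Chebyshev iterations to $Qs=w-Q\theta_n+\zeta$, starting at zero, with preconditioner $\mathcal M$ and spectral interval $[m'/4,2M']$. Set $\theta_{n+1}=\theta_n+s$.

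Step 3 is the perturbation method of [21] and gives $\zeta\sim\mathcal N(0,Q)$. An exact solve in step 4 would therefore reproduce the exact chain.

## 5. Convergence results

We first consider the normalized case

$$A=I,\qquad\sum_iZ_i^{1/2}\preceq\lambda I. \tag{5.1}$$

Directional derivatives of $U$ can be large at special points, but their moments are bounded independently of the dimension.

**Lemma 5.1.** *Assume (5.1) with $\lambda\le\frac12$. Then $\|\partial_uU\|_{L^p(\pi)}\le13p$ for all unit vectors $u$ and all $p\ge2$.*

*Proof.* See Appendix A.4. ∎

Let $\nu^\omega$ denote the law of the weights (2.5) when $\theta\sim\nu$.

**Lemma 5.2.** *There is $\gamma_2\in(0,\gamma_1]$, depending only on $b$, with the following property. Assume (5.1) with $\lambda\le\gamma_2L^{-7}$ and $L\ge C\log(2dq)$. Then for every probability measure $\nu$,*
$$\mathrm{KL}(\nu^\omega\|\pi^\omega)\le\tfrac12\mathrm{KL}(\nu\|\pi)+de^{-L}.$$

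*Proof.* See Appendix A.5. ∎

**Lemma 5.3.** *Assume (2.2) and (4.5). Let $k_n$ be the relative entropy with respect to $\pi$ of the $n$-th state of the exact chain, started from $\mathcal N(x_0,M^{-1}I)$. Then*
$$k_n\le e^{-nm/(2m')}k_0+2\frac{m'}mde^{-L},\qquad k_0\le\tfrac32(R^2+d^2\kappa).$$

*Proof.* Put $\Sigma=(A^TA+\rho^{-1}I)^{-1}$. In the coordinates $x=\Sigma^{1/2}\tilde x$, the conditional law $\pi(\cdot\mid y)$ is normalized and has blocks $B_i\Sigma^{1/2}$. Since $\Sigma\succeq I/M'$,
$$\Sigma^{1/2}Z_i\Sigma^{1/2}\preceq M'(\Sigma^{1/2}Z_i^{1/2}\Sigma^{1/2})^2.$$
The square root is operator monotone, so (5.1) holds with $\lambda=\Lambda\sqrt{M'}/m'$. By (4.6), Lemma 5.2 applies for every $y$.

Let $k^y$ be the relative entropy of $y$ at step $n$ with respect to its stationary law. By the chain rule, the conditional relative entropy of $\theta_n$ given $y$ has mean $k_n-k^y$. Data processing, the chain rule and Lemmas 5.2 and 3.2 give

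$$k_{n+1}\le k^y+\tfrac12(k_n-k^y)+de^{-L}\le\Big(1-\frac m{2m'}\Big)k_n+de^{-L}.$$

Iterating proves the first claim. The relative Fisher information of the initial law is at most $3(mR^2+Md+d^2\Lambda^2)$, so Lemma 3.2 gives the second. ∎

We can now prove the main result.

**Theorem 5.4.** *Let $A$ and $B$ be arbitrary matrices satisfying (2.2), and let $L$ be as in (4.5). The output of Algorithm 2 satisfies*
$$\|\mathrm{Law}(\theta_N)-\pi\|_{\mathrm{TV}}\le\varepsilon.$$
*On every run, the number of products is at most*
$$\sqrt{\kappa\kappa_g}\,L^C\le2\kappa L^C.$$
*The remaining work is at most $(d+d_A+q)\sqrt{\kappa\kappa_g}\,L^C$ operations, where $d_A$ is the number of rows of $A$.*

*Proof.* The cost follows from Theorem 4.4, because $N\sqrt{M'/m'}\le\sqrt{\kappa\kappa_g}L^C$ by (4.6).

Fix a state $\theta$. By (2.6) and (4.6), assumption (4.1) holds for the blocks $B_i/\sqrt{m'}$. With $X=\sum\omega_iZ_i/m'$ we have $m'(I+X)\preceq Q\preceq M'(I+X)$. By Theorem 4.4, except with probability $6e^{-L}$, the spectrum of $\mathcal MQ$ lies in $[m'/4,2M']$. On this event the Chebyshev iteration multiplies its right-hand side by a symmetric matrix $\mathcal G$, independent of $\zeta$, such that $E=Q^{1/2}\mathcal GQ^{1/2}$ satisfies $\|E-I\|\le e^{-L}$.

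Put $v=Q^{-1/2}(w-Q\theta)$. Given $y,\omega,\mathcal M$, the vector $Q^{1/2}(\theta'-\theta)$ has law $\mathcal N(v,I)$ in the exact chain and $\mathcal N(Ev,E^2)$ in Algorithm 2. By Pinsker's inequality these laws are within $Ce^{-L}(\sqrt d+\|v\|)$ in total variation. Moreover,

$$w-Q\theta=-\nabla f(\theta)+\rho^{-1}(y-\theta)-\sum_i\omega_iB_i^T(B_i\theta-c_i).$$

So (2.6) gives $\mathbb E[\|v\|\mid\theta]\le(\|\nabla f(\theta)\|+d\Lambda)/\sqrt m+\sqrt d$.

Along the exact chain $k_n\le k_0+1$. By Lemma 3.2, the law of each state is within $2\sqrt{2(k_0+1)/m}$ of the initial law in $W_2$. Since $\nabla f$ is $M$-Lipschitz, $\mathbb E\|v\|\le C(1+R)d\kappa^{3/2}$ at every step of the exact chain.

Replace the exact kernel by the implemented one, a step at a time, starting from the last. This gives

$$\|\mathrm{Law}(\theta_N)-\pi\|_{\mathrm{TV}}\le\sqrt{k_N/2}+CN(1+R)d\kappa^{3/2}e^{-L}.$$

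By Lemma 5.3 this is at most $\varepsilon$ when the constant in (4.5) is large. ∎

The number of blocks enters the product count only through a logarithm. This allows general losses, such as the logistic, Huber and hinge losses.

**Corollary 5.5.** *Let $b=1$ and $g(Bx)=\sum_ig_i(B_ix)$, where the $g_i$ are convex 1-Lipschitz functions that can be evaluated. Under (2.2), the product bound of Theorem 5.4 still holds. The remaining work is polynomial in $d,d_A,q,\kappa,R,1/\varepsilon$.*

*Proof.* Put $s=C(R+d\sqrt\kappa)/(\varepsilon\sqrt m)$. Interpolate $g_i$ linearly on $B_ix_0+[-s\|B_i\|,s\|B_i\|]$ using $\lceil Csd\Lambda/\varepsilon\rceil$ equal pieces, and extend linearly. The interpolant is an affine function plus $\sum_kw_{ik}|z-c_{ik}|$, with $w_{ik}\ge0$ and $\sum_kw_{ik}\le1$.

The new potential has the form (2.1) with the same $m,M,\Lambda$. Its rows $w_{ik}B_i$ can all be applied with one product, and $L$ changes only by a constant factor.

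The two potentials differ by at most $\varepsilon/20$ on the ball of radius $s$ about $x_0$. Both minimizers are within $(\sqrt mR+d\Lambda)/m$ of $x_0$. Under either law, the mean distance to its minimizer is at most $\sqrt{d/m}$. By Markov's inequality, each law gives mass at most $\varepsilon/20$ to the complement of the ball. The laws are therefore within $\varepsilon/2$, and we apply Theorem 5.4 with accuracy $\varepsilon/2$. ∎

For singular $A$ there is a warm-start version.

**Corollary 5.6.** *In (2.1) and (2.2) allow $m=0$. Suppose $\pi$ has Poincaré constant at most $C_P$, and an initial state with $\chi^2$-divergence at most $\chi$ is given. Put $\kappa_P=1+C_P(M+\Lambda^2)$. Then error $\varepsilon$ is achieved with $C\kappa_P\log^C(2dq\kappa_P(1+\chi)/\varepsilon)$ products.*

*Proof.* Run the proximal sampler with step $h=1/(M+\Lambda^2)$. By [16], each iteration divides the $\chi^2$-divergence by at least $(1+h/C_P)^2$. So $n=O(\kappa_P\log((1+\chi)/\varepsilon))$ iterations suffice.

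Each conditional law has the form (2.1) with $\kappa=2$. Sample it by Theorem 5.4 with accuracy $\varepsilon/(4n)$ and $x_0=y$, so that $R=\sqrt h\|\nabla f(y)\|$.

Integration by parts gives $\mathbb E_\pi\langle\nabla f,\nabla U\rangle\le Md$, whence $\mathbb E_\pi\|\nabla f\|^2\le2Md+d^2\Lambda^2$. By Cauchy–Schwarz, $\mathbb ER\le Cd\sqrt{1+\chi}$ along the exact proximal sampler. We abort if $R$ exceeds $4n/\varepsilon$ times this bound, at an additional error of at most $\varepsilon/4$. ∎

## 6. Examples

### 6.1. Imaging posteriors

For isotropic or anisotropic TV with weight $w$ on a square grid, one may take $\Lambda=8w$. Indeed, the nonzero singular values of each unweighted difference block are at least one, and the grid Laplacian has norm at most 8. Here $BB^T$ is singular, so the analysis of [3] does not apply.

Adding $\ell_1$ penalties of weight $w$ in $k$ arbitrary orthonormal bases increases $\Lambda$ by at most $kw$. Suppose $k$ is fixed, and these bases and $A$ have fast transforms. Then Theorem 5.4 gives running time $\widetilde O(\kappa d)$, although $B$ may have order $d^2$ nonzero entries.

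### 6.2. A hard proximity subproblem

For $B\in\mathbb R^{d\times d}$ let

$$x^*=\arg\min_x\ \tfrac12\|x\|^2+\|Bx-c\|_1. \tag{6.1}$$

This is the mode of a posterior with $A=I$. It is also the subproblem (2.4) with $f=\frac14\|x\|^2$, $\rho=2$ and $y=0$. When $\Lambda\le18$, Theorem 5.4 samples either posterior with $\mathrm{polylog}(d/\varepsilon)$ products.

**Theorem 6.1.** *Suppose a randomized algorithm returns, for every instance of (6.1) with $\Lambda\le18$, a point within distance 1 of $x^*$ with probability at least $2/3$. Then it uses $\Omega(\sqrt{d/\log d})$ products in the worst case.*

*Proof.* See Appendix A.6. ∎

## 7. Conclusion

Composite posteriors with a quadratic smooth part can be sampled accurately with polylogarithmically many applications of their operators at bounded condition number, whatever the structure of $B$. A single proximity subproblem with constant parameter can cost exponentially more. This gives a worst-case justification for the view in [3] that samplers should avoid solving that subproblem.

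The result is theoretical. The powers of the logarithm are large, and we have not tested the algorithm numerically. We do not know whether $\sqrt{\kappa\kappa_g}$ can be replaced by $\sqrt\kappa$, or whether hard constraints can be included.

## Appendix A. Proofs

### A.1. Lemma 4.1

By symmetry assume $\alpha=\operatorname{tr}(P_Y\phi(Y'))$. Fix $\tau\ge1$ and a vector $e$. Put $z=(\tau I+Y+Y')^{-1}e$, $p=Yz$ and $p'=Y'z$. Then

$$E:=e^T\Pi\big((Y+Y')/\tau\big)e=\langle e,p+p'\rangle=\|p+p'\|^2+\tau z^TYz+\tau z^TY'z.$$

Let $s=\sqrt E+\max(\|p\|,\|p'\|)$, and let $^+$ denote the pseudoinverse. Since $z^TY^{3/2}z\le\|Yz\|\,\|Y^{1/2}z\|$,

$$p^T\phi(Y)^+p=z^T(Y+Y^{3/2})z\le E/\tau+\|p\|\sqrt{E/\tau}\le s\sqrt{E/\tau}. \tag{A.1}$$

The same bound holds for $p'$ and $Y'$. As $p'$ lies in the range of $\phi(Y')$,
$$\|P_Yp'\|^2\le\alpha\,p'^T\phi(Y')^+p'\le\alpha s\sqrt E.$$
From $p=P_Y(p+p')-P_Yp'$ we get $\|p\|\le\sqrt E+\|P_Yp'\|$. Also $\|p'\|\le\|p\|+\sqrt E$. Hence

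$$s\le3\sqrt E+(\alpha s\sqrt E)^{1/2}\le3\sqrt E+\tfrac12s+\tfrac12\alpha\sqrt E,$$

so $s\le(6+\alpha)\sqrt E$. Apply Cauchy–Schwarz and (A.1) to $E=\langle e,p\rangle+\langle e,p'\rangle$:
$$E^2\le e^T\big(\phi(Y)+\phi(Y')\big)e\cdot2(6+\alpha)E/\sqrt\tau.$$
Therefore
$$\sqrt\tau\,\Pi\big((Y+Y')/\tau\big)\preceq2(6+\alpha)\big(\phi(Y)+\phi(Y')\big).$$

Finally, $\phi(t)\le4\sum_{j=0}^J2^j\Pi(t/4^j)$ for $0\le t\le4^J$. To see this, use the term $j=0$ when $t\le1$, and otherwise the term with $4^{j-1}<t\le4^j$. Summing the last display over $\tau=4^j$ proves the lemma. ∎

### A.2. Theorem 4.3

**Sizes.** We have $\mathbb P(\max_i\ell_i>2L)\le q4^{-L}\le e^{-L}$. A linked set of size greater than $L$ contains a linked subset with size in $(L,2L]$, found by repeatedly passing to the larger of its two parts. By Lemma 4.2, (a) fails with probability at most $2e^{-L}$.

**Reduction to independent sets.** Let $\mathcal S\subseteq\mathcal L$ contain each $S$ independently with probability $\mu_S$. Let $\mathfrak F$ be any collection of families of pairwise disjoint members of $\mathcal L$. We claim that

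$$\mathbb P(\text{some family in }\mathfrak F\text{ is present})\le\mathbb P(\text{some family in }\mathfrak F\text{ is contained in }\mathcal S). \tag{A.2}$$

For each $i$, reveal its atoms from level $2L$ downward. The conditional probability that $(i,\ell)$ is present is either zero or
$$\frac{\mathbb P(\ell_i=\ell)}{1-\mathbb P(\ell<\ell_i\le2L)}\le\mathbb P(\ell\le\ell_i\le2L)\le\mu_\ell.$$
So the left side of (A.2) can only increase if atoms are present independently with probabilities $\mu_\ell$.

We now use the splitting argument of van den Berg and Kesten [22]. Take one atom, and replace its indicator by independent copies, one for each $S$ containing it. Condition on all other indicators. A disjoint family uses this atom in at most one member. If the event is not already decided, it has probability $\mu_\ell$ before the replacement. Afterwards it has probability at least $\mu_\ell$, because some single copy suffices. Splitting all atoms proves (A.2).

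For $S,T\in\mathcal L$ define
$$\Gamma_{ST}=\Pi_S^{1/2}\Pi_T^{1/2}\,\mathbf 1\{r(S,T)\le4\vartheta\}.$$
For a family $\mathcal F$, let $\Gamma[\mathcal F]$ be the matrix with these blocks for distinct $S,T\in\mathcal F$ and zero diagonal blocks. The norms of $\sum_{S\in\mathcal F}\Pi_S$ and $\Gamma[\mathcal F]$ are nondecreasing in $\mathcal F$. By (4.3) and (A.2), statements (b) and (c) follow from

$$\mathbb P\Big(\Big\|\sum_{S\in\mathcal S}\Pi_S\Big\|>3L\Big)\le e^{-L},\qquad\mathbb P\big(\|\Gamma[\mathcal S]\|>\tfrac12\big)\le e^{-L}. \tag{A.3}$$

The first bound is Lemma 3.1 with $s=1$ and $t=2L$.

**The random submatrix.** For the second bound we follow the decoupling method for random submatrices [23]. Put $\eta=bL\sigma\le C\gamma_1L^{-5}$ and $t=4L^2$, so that $\vartheta t=1/64$. Note that $|\mathcal L|\le e^{L^2}$. For every $S\in\mathcal L$,

$$\sum_T\mu_Tr(S,T)^2\le\operatorname{tr}\Big(\Pi_S\sum_T\mu_T\Pi_T\Big)\le\eta. \tag{A.4}$$

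The block matrix $(\sqrt{\mu_S\mu_T}\,\Pi_S^{1/2}\Pi_T^{1/2})$ has norm $\sigma$. By (A.4) and the Schur test with weights $\sqrt{\mu_S}$, its part with $r>4\vartheta$ has norm at most $\eta/(4\vartheta)$. Hence $(\sqrt{\mu_S\mu_T}\,\Gamma_{ST})$ has norm at most $\eta/\vartheta$.

Fix a bipartition $\mathcal L=\mathcal L_+\cup\mathcal L_-$. The sets $\mathcal S_\pm=\mathcal S\cap\mathcal L_\pm$ are independent. Let $\Gamma'=(\sqrt{\mu_S}\,\Gamma_{ST})_{S\in\mathcal L_+,T\in\mathcal S_-}$. Then $\Gamma'\Gamma'^T$ is a sum over $T$ of independent terms, each of norm at most $\eta$ by (A.4). Lemma 3.1, in its matrix and scalar forms, gives

$$\|\Gamma'\|^2\le2(\eta/\vartheta)^2+\eta t,\qquad\max_S\sum_{T\in\mathcal S_-}\|\Gamma_{ST}\|^2\le2\eta+16\vartheta^2t,$$

except with probability $2d|\mathcal L|e^{-t}$.

Condition on such an $\mathcal S_-$, and let $\Gamma''=(\Gamma_{ST})_{S\in\mathcal S_+,T\in\mathcal S_-}$. The matrix $\Gamma''^T\Gamma''$ is a sum over $S$ of independent terms, with mean $\Gamma'^T\Gamma'$. A further application of Lemma 3.1 gives

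$$\|\Gamma''\|^2\le4(\eta/\vartheta)^2+4\eta t+16\vartheta^2t^2\le\tfrac1{64}$$

for small $\gamma_1$. The total failure probability is at most $3d|\mathcal L|e^{-t}$.

Now average over a uniformly random bipartition, which separates each pair with probability $\frac12$. Thus $\|\Gamma[\mathcal S]\|$ is at most twice the average of $\|\Gamma''\|$. Since always $\|\Gamma''\|\le|\mathcal L|$,
$$\mathbb E\big(\|\Gamma[\mathcal S]\|-\tfrac14\big)_+\le6d|\mathcal L|^2e^{-t}.$$
Markov's inequality completes (A.3).

**The expectation.** On the event (a)–(c), merge pairs with $r\ge\vartheta$ until none remain. This produces a partition as in (c), and

$$\Pi(X)\preceq\Pi(V^TV)=V^TH^{-1}V\preceq2V^TD^{-1}V\preceq2\sum_{S\in\mathcal L\text{ present}}\Pi_S.$$

Since $\Pi(X)\preceq I$ always, $\|\mathbb E\Pi(X)\|\le2\sigma+4e^{-L}\le\frac18$. ∎

### A.3. Theorem 4.4

We work on the event of Theorem 4.3.

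**The sketch.** By the standard Gaussian subspace embedding bound, $\Xi^T$ preserves squared norms on a fixed subspace of dimension at most $2bL$ within factors $1\pm\vartheta/4$, except with probability $e^{-4L^2}$. There are at most $e^{2L^2}$ index sets of size at most $2L$. So, except with probability $e^{-L}$, all such sets satisfy
$$(1-\vartheta/4)H_{SS}\preceq\widetilde H_{SS}\preceq(1+\vartheta/4)H_{SS}.$$
By (4.3), $r(S,T)$ is the largest cosine in the $H$-inner product between vectors supported on $S$ and on $T$. It follows that $|\widetilde r-r|\le\vartheta$ for disjoint sets of size at most $L$.

**Finding the pairs.** Suppose the current partition consists of linked sets, and let $\widetilde D$ be the associated part of $\widetilde H$. The matrix $\Psi=\widetilde D^{-1/2}VV^T\widetilde D^{-1/2}$ can be applied with two products. By Theorem 4.3(b), $\|\Psi\|\le6L$. If $\widetilde r(S,T)\ge2\vartheta$, then $r(S,T)\ge\vartheta$, so the block $\Psi_{ST}$ has an entry of modulus at least $\delta=\vartheta/(2bL)$.

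We locate all such entries by CountSketch hashing [24] with bit tests. Assign each column index independently to one of $h=\lceil288L^3/\delta^2\rceil$ buckets, and give it an independent random sign. Indices have at most $L$ binary digits. For each bucket and each digit position, multiply $\Psi$ by the signed indicator of the indices in that bucket whose digit is one. For each row and bucket, form a candidate index by declaring a digit to be one when the corresponding result has modulus at least $\delta/2$.

Suppose $|\Psi_{jj'}|\ge\delta$. In row $j$ and the bucket of $j'$, the other columns contribute to each test a centered error of variance at most $36L^2/h$. By Chebyshev's inequality and a union bound over digits, $j'$ is recovered with probability at least $\frac12$. With $4L$ independent repetitions, all large entries are found in all rounds, except with probability $e^{-L}$.

We then evaluate $\widetilde r$ on the $qL^C$ candidate pairs, using the sketch. A round costs $L^C$ products and $(d+q)L^C$ operations.

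**Termination.** Perform the merges of a round one at a time. By monotonicity of $r$, each creates a linked set, which has size at most $L$ by Theorem 4.3(a).

A pair merged in round $j\ge2$ must contain a set created in round $j-1$, since otherwise it would have been merged earlier. So sets created in round $j$ have size greater than $j$, and the algorithm stops within $L$ rounds. At that point all pairs have $r\le3\vartheta$. Theorem 4.3(c) gives $\frac13\widetilde D\preceq H\preceq2\widetilde D$.

**The iteration.** The dual update in (4.4) is $v_{k+1}=v_k+\frac12\widetilde D^{-1}(Vu-Hv_k)$. Hence $v_K=E_KVu$, where $E_K$ is symmetric and $0\preceq H^{-1}-E_K\preceq(5/6)^KH^{-1}$. Since $V^TH^{-1}V\preceq I$, $\|V\|^2\le4^{2L}$ and $K=20L$,

$$0\preceq\mathcal M-(I+V^TV)^{-1}\preceq(5/6)^KI\preceq(I+V^TV)^{-1}.$$

Now apply (4.2). ∎

### A.4. Lemma 5.1

We first write $G=g\circ B$ as a superposition of scalar kinks. There is a measure $W$ on pairs $(u,s)$, with $u$ a unit vector, such that

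$$G(x)=\text{const}+\int|z|\,dW,\qquad z=\langle u,x\rangle-s,\qquad\int uu^T\,dW\preceq\lambda I. \tag{A.5}$$

Indeed, $\|v\|=\sqrt{\pi/2}\,\mathbb E|\langle\xi,v\rangle|$ for standard Gaussian $\xi\in\mathbb R^b$. A nonzero block therefore contributes the direction $\beta/\|\beta\|$ with weight $\sqrt{\pi/2}\|\beta\|$, where $\beta=B_i^T\xi\sim\mathcal N(0,Z_i)$. In an eigenbasis of $Z_i$, the matrix $\mathbb E[\beta\beta^T/\|\beta\|]$ is diagonal by symmetry, with entries at most $\mathbb E|\beta_j|$. So $\sqrt{\pi/2}\,\mathbb E[\beta\beta^T/\|\beta\|]\preceq Z_i^{1/2}$, which proves (A.5). The mass of $W$ is at most $d\lambda$.

Expectations and $L^p$ norms below refer to $\pi$. Define

$$Y_e(x)=\int(|\langle u,e\rangle|-|z|)_+\,dW,\qquad y_p=\sup_{\|e\|\ge1}\frac{\|Y_e\|_p}{\|e\|^2},\qquad s_p=\sup_{\|u\|=1}\|\partial_uU\|_p.$$

Both suprema are finite, and each $Y_e$ is bounded and Lipschitz.

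For unit $e$, we have $U(x+e)+U(x-e)-2U(x)=1+2Y_e(x)$. By convexity,
$$\partial_eU(x)\le1+2Y_e(x)+[U(x)-U(x-e)].$$
The exponential of the bracket has mean one, so its positive part has $L^p$ norm at most $p$. Using both $e$ and $-e$ gives

$$s_p\le1+2y_p+2p. \tag{A.6}$$

For $h\ge0$ put $\Theta(z,h)=\int_0^z(h-|t|)_+dt$. Then

$$\partial_z\Theta=(h-|z|)_+,\qquad|\Theta|\le h^2/2,\qquad|\partial_h\Theta|\le h. \tag{A.7}$$

Let $\|e\|=t\ge1$. Integrate $\partial_u[\Theta(z,|\langle u,e\rangle|)Y_e^{p-1}]$ by parts against $\pi$, and then integrate against $W$. Hölder's inequality gives

$$\|Y_e\|_p^p\le\frac{\lambda t^2}2\Big(s_p\|Y_e\|_p^{p-1}+p\|Y_e\|_p^{p-2}\sup_{\|v\|=1}\|\partial_vY_e\|_p\Big).$$

For unit $v$, we have $|\partial_vY_e|\le\int|\langle u,v\rangle|\mathbf 1\{|z|\le|\langle u,e\rangle|\}\,dW$. On the indicated set,
$$t|\langle u,v\rangle|\le2\max\{t|\langle u,v\rangle|,|\langle u,e\rangle|\}-|z|.$$
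Thus $t|\partial_vY_e|\le Y_{2tv}+Y_{2e}$, and $\|\partial_vY_e\|_p\le8ty_p$. It follows that $\|Y_e\|_p^2\le\frac\lambda2t^4(s_p+8p)y_p$.

Taking the supremum over $e$ gives $y_p\le(s_p+8p)/4$. With (A.6), this yields $s_p\le2+12p\le13p$. ∎

### A.5. Lemma 5.2

Write $k=\mathrm{KL}(\nu\|\pi)$, which we may assume finite. We may also assume that $d\nu/d\pi$ is Lipschitz and bounded above and away from zero. Such densities approximate any density of finite entropy, in $L^1$ and in entropy, and the left side is lower semicontinuous.

**Step 1: comparison with a Gaussian observation.** Let $n(ds)=(2\pi)^{-1/2}s^{-3/2}ds$. By the Laplace transform in (2.6), $p(\cdot\mid z)$ is the law of the sum of the points of a Poisson process with intensity $e^{-s\|z\|^2/2}n(ds)$.

Generate this process as follows. Take points $s_j$ with intensity $2^{b/2}n(ds)$, draw independent $Y_j\sim\mathcal N(z,(2s_j)^{-1}I)$, and keep $s_j$ with probability $e^{-s_j\|Y_j\|^2}$. This has the right intensity, because $\mathbb Ee^{-s_j\|Y_j\|^2}=2^{-b/2}e^{-s_j\|z\|^2/2}$.

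The total precision $\tau=2\sum s_j$ has the law of $2^{b+1}\omega^0$ with $\omega^0\sim p(\cdot\mid0)$, whatever $z$ is. Given the points, $\bar Y=2\sum s_jY_j/\tau$ has law $\mathcal N(z,\tau^{-1}I)$. The residuals $Y_j-\bar Y$ are independent of $\bar Y$, and their law does not involve $z$. So $\omega$ can be generated from $(\tau,\bar Y)$ alone.

Do this for each block. In this proof, let $V$ stack the blocks $\sqrt{\tau_i}B_i$, and put $P=\Pi(V^TV)$. By data processing,

$$\mathrm{KL}(\nu^\omega\|\pi^\omega)\le\mathbb E_V\,\mathrm{KL}(\nu^V\|\pi^V), \tag{A.8}$$

where $\nu^V$ is the law of $Vx+\xi$ for $x\sim\nu$ and standard Gaussian $\xi$. For small $\gamma_2$, Theorem 4.3 applies to the blocks $2^{(b+1)/2}B_i$ and gives $\mathbb EP\preceq\frac18I$.

**Step 2: partial transport.** We use the transport identity with remainder from [25]. Moving only part of the way along a transport map also underlies the Gibbs sampler analysis in [26].

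Let $x\mapsto x+\Delta(x)$ be the Brenier map from $\pi$ to $\nu$. By Lemma 3.3, $J=\nabla\Delta$ is continuous and symmetric, with $J\succ-I$. Both $\Delta$ and $\nabla U$ are in $L^2(\pi)$. Integrating $\operatorname{tr}(I+J)\ge0$ by parts against cutoff functions shows that $J\in L^1(\pi)$. Hence $\mathbb E_\pi\langle\nabla U,P\Delta\rangle=\mathbb E_\pi\operatorname{tr}(PJ)$, and likewise with $I$ in place of $P$.

The map $x\mapsto x+P\Delta(x)$ is injective. Indeed, suppose $x-x'=-Pv$ with $v=\Delta(x)-\Delta(x')$. Monotonicity of the Brenier map gives $v^TP(I-P)v\le0$. Since $0\preceq P\prec I$, this forces $Pv=0$.

Let $\nu_P$ be the image of $\pi$ under this map. Put
$$F(t)=t-\log(1+t),\qquad D_G(x;v)=G(x+v)-G(x)-\langle\nabla G(x),v\rangle.$$
Both are nonnegative. A change of variables and the integration by parts above give

$$\mathrm{KL}(\nu_P\|\pi)=\mathbb E_\pi\Big[\tfrac12\|P\Delta\|^2+\operatorname{tr}F(P^{1/2}JP^{1/2})+D_G(x;P\Delta)\Big].$$

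The same identity with $I$ in place of $P$ shows that

$$\mathbb E_\pi\big[\tfrac12\|\Delta\|^2+\operatorname{tr}F(J)\big]\le k. \tag{A.9}$$

For $x\sim\pi$, the vector $V(x+P\Delta)+V(I-P)\Delta+\xi$ has law $\nu^V$. By injectivity and the chain rule,
$$\mathrm{KL}(\nu^V\|\pi^V)\le\mathrm{KL}(\nu_P\|\pi)+\tfrac12\mathbb E_\pi\|V(I-P)\Delta\|^2.$$
We have $P^2+(I-P)V^TV(I-P)=P$. Since $F$ is convex and $F(0)=0$, Jensen's inequality applied to each eigenvector of $P^{1/2}JP^{1/2}$ gives $\operatorname{tr}F(P^{1/2}JP^{1/2})\le\operatorname{tr}(PF(J))$. The fields $\Delta$ and $J$ do not depend on $V$. So (A.8), (A.9) and $\mathbb EP\preceq\frac18I$ yield

$$\mathrm{KL}(\nu^\omega\|\pi^\omega)\le\tfrac18k+\sup_{0\preceq P\preceq I}\mathbb E_\pi D_G(x;P\Delta). \tag{A.10}$$

**Step 3: the kinks.** In the representation (A.5), put $\psi=\langle u,P\Delta\rangle$ and $h=\min(|\psi|,1)$. For almost every $x$,

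$$D_G(x;P\Delta)\le2\int(|\psi|-|z|)_+\,dW\le2\int\big[(h-|z|)_++\psi^2\big]dW.$$

Integrate $\partial_u[\Theta(z,h)]$ by parts against $\pi$ and use (A.7):

$$\mathbb E_\pi(h-|z|)_+\le\tfrac12\mathbb E_\pi[h^2|\partial_uU|]+\mathbb E_\pi[h|u^TPJu|].$$

Split the first term according to whether $|\partial_uU|\le40L$. By Lemma 5.1 with $p=L$, it is at most $20L\,\mathbb E_\pi\psi^2+20Le^{-L}$. Also $\int\psi^2dW\le\lambda\|\Delta\|^2$.

For the second term write $J=J_1+J_2$, where $J_2$ carries the eigenvalues greater than one. Then $h|u^TPJ_1u|\le\frac12\psi^2+\frac12\|J_1u\|^2$. For each unit eigenvector $e$ of $J_2$, Cauchy–Schwarz gives $\int|u^TPe||e^Tu|\,dW\le\lambda$. Hence

$$\int h|u^TPJu|\,dW\le\lambda\big(\tfrac12\|\Delta\|^2+\tfrac12\operatorname{tr}J_1^2+\operatorname{tr}J_2\big).$$

Since $F(t)\ge\frac14\min(t^2,|t|)$, (A.9) now gives
$$\mathbb E_\pi D_G(x;P\Delta)\le CL\lambda k+40L\lambda de^{-L}.$$
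For small $\gamma_2$ this is at most $\frac38k+de^{-L}$. Substituting into (A.10) finishes the proof. ∎

### A.6. Theorem 6.1

We embed a Gaussian linear system in (6.1) and adapt the conditioning argument of [27].

Let $\delta=1/100$. Repeat the algorithm a constant number of times, and select an output within distance 2 of more than half the outputs. This gives $\hat x$ with $\|\hat x-x^*\|\le3$, except with probability $\delta^2$. Let $n$ be the largest even integer at most $\frac12\delta^4\sqrt{d/\log d}$. Suppose, for a contradiction, that $d$ is large and the repeated algorithm uses at most $n/2$ products.

**The instance.** Independently draw an $n\times n$ matrix $\Xi$ with independent $\mathcal N(0,1/n)$ entries, a vector $w$ uniform on the sphere of radius $n^{-1/2}$ in $\mathbb R^n$, and a Haar orthogonal $d\times d$ matrix $O$. Put
$$B=O(\Xi\oplus I),\qquad c=O(w,0).$$
We reveal $O$ and $w$, so each product with $B$ or $B^T$ is simulated by one with $\Xi$ or $\Xi^T$. With probability $1-o(1)$, $\|B\|\le3$ and all rows of $B$ have norm at least $\frac12$. On this event $\Lambda=18$ is admissible.

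Let $s$ be the least singular value of $\Xi$. By Edelman's theorem [28],

$$\mathbb P(ns\le t)\to1-e^{-t-t^2/2}\le t. \tag{A.11}$$

Also, $\|\Xi^{-1}w\|$ has the law of $1/|\xi|$ with $\xi\sim\mathcal N(0,1)$. This follows from rotation invariance, because $1/\|\Xi^{-1}e_1\|$ is the distance from the first row to the span of the others.

The point $x^\circ=(\Xi^{-1}w,0)$ satisfies $Bx^\circ=c$ and $x^\circ=B^Tv$, where $v=O(\Xi^{-T}\Xi^{-1}w,0)$. So $x^*=x^\circ$ whenever $\|v\|_\infty\le1$. With probability $1-o(1)$ over $O$,
$$\|v\|_\infty\le2\sqrt{\log d/d}\;\|x^\circ\|/s.$$
This is at most one if $\|x^\circ\|\le\delta^{-2}$ and $ns\ge\delta^2$. Consequently

$$\mathbb P(\|\hat x-x^\circ\|>3)\le4\delta^2. \tag{A.12}$$

Since $\mathbb P(\|x^\circ\|\le2)>0.6$, we get $\mathbb P(\|\hat x\|\le5)\ge\frac12$.

**What the queries leave unknown.** Let $E_r$ and $E_l$ be the spans of the vectors multiplied by $\Xi$ and $\Xi^T$ respectively. Make further queries to $\Xi^T$ so that $E_l$ contains $\Xi E_r$ and has dimension $n/2$. Let $P_r,P_l$ be the orthogonal projections onto these spaces.

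By successive Gaussian conditioning, given the transcript and the algorithm's randomness, $(I-P_l)\Xi(I-P_r)$ has independent $\mathcal N(0,1/n)$ entries as a map $E_r^\perp\to E_l^\perp$. The space $\ker(P_l\Xi)$ has dimension $n/2$ and is determined by the transcript. On this space,
$$\Xi x=(I-P_l)\Xi(I-P_r)x.$$
In particular $I-P_r$ is an injective contraction there. Thus $s$ is at most the least singular value of an $(n/2)\times(n/2)$ matrix whose entries are conditionally independent $\mathcal N(0,1/n)$. By (A.11), the conditional probability that $ns\le\delta$ is at least $\delta/2$. Hence

$$\mathbb P(\|\hat x\|\le5,\ ns\le\delta)\ge\delta/4.$$

On the other hand, $\|x^\circ\|\ge|\langle w,u\rangle|/s$, where $u$ is the left singular vector for $s$. The vector $w$ is independent of $\Xi$, and $n\langle w,u\rangle$ is asymptotically standard normal. Therefore

$$\mathbb P(\|x^\circ\|\le8,\ ns\le\delta)\le\mathbb P(ns\le\delta)\,\mathbb P(n|\langle w,u\rangle|\le8\delta)\le8\delta^2.$$

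With (A.12), these bounds give $\delta/4\le12\delta^2$, which is false for $\delta=1/100$. ∎
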